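\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\Box$\par\medskip}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}

\title{The Noise Cost of Reduced Information Exchange in\\ Linear Distributed Observers for Neutrally Stable Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output based distributed observers exchange fewer signals than state based ones. We determine what this saving costs when the links carry bounded noise. The minimal polynomial of the leader is assumed to have $n$ simple imaginary roots. The local observers are linear and time-invariant, with matrices bounded independently of the network; they may have any order, differ from one another and depend on the graph. The cost is measured by a noise factor, the worst peak error in the exchanged signal over all rooted digraphs, normalized so that state exchange has factor one. We express the optimal factor exactly as the infimum of an $L^1$ norm over exponential sums whose coefficients are projections. For a leader of order $n$ and $m$ scalars per link, it is of order $1+\sqrt{n/m}$ for rationally independent frequencies and $1+(\ln n)/m$ for consecutive harmonics. For a scalar output and independent frequencies, it equals $\sqrt{2n/\pi}+O(n^{-1/4})$. With noise-free parameter exchange, the adaptive observer of Cai and Huang reaches this value at low gain, once its Riccati gain is replaced by the power sums of the roots of the estimated minimal polynomial.
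\end{abstract}

\section{Introduction}

A distributed observer lets every follower of a multiagent system recover the signal of a leader from local communication. In the observer of \cite{sh12} and its adaptive version \cite{clhh17}, neighbors exchange estimates of the whole state of the leader. Cai and Huang \cite{ch20} showed that it is enough to exchange an estimate of the output and the $n$ coefficients of the minimal polynomial. For a single-output leader, only one of the exchanged numbers then keeps varying in steady state. Output exchange has since been studied over switching networks \cite{clh26}, and for nonsmooth observers with noisy measurements \cite{aguh25}.

These results leave open whether anything is lost when fewer signals are exchanged. A natural test is the accumulation of link noise in a large network. Noise gains of observers have been optimized in the $H_\infty$ sense for a given number of agents \cite{ls15}, and in the peak-to-peak sense for a single interval observer \cite{bk15}. The string stability literature \cite{sh96,sph04,py18} gives limitations that persist as the network grows, which arise from repeated or unstable poles. For simple imaginary poles, a passivity based gain such as that of \cite{tuna09} does not amplify the energy of the noise from one follower to the next. Hence no limitation is visible in the $H_\infty$ norm.

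In this paper, we show that there is a limitation in the peak error, and we determine its size. We consider neutrally stable leaders and linear time-invariant observers whose matrices are bounded independently of the network. The \emph{noise factor} of such an observer compares the peak error in the exchanged signal with the bound that state exchange achieves on the same graph. We obtain the following results.

\begin{enumerate}
\item The optimal noise factor equals the value of an extremal problem for exponential sums, in which no graph appears (Theorem \ref{thm1}).
\item The Riccati gain of \cite{ch20} can amplify noise exponentially in the depth of the graph (Section \ref{sex}). An explicit gain, with the same dimension and information exchange, brings the factor down to $\sqrt n+\varepsilon$ or less at low coupling gain (Theorem \ref{thm2}).
\item For a leader of order $n$, a bounded noise factor requires a number of scalars per link of order $n$ if the frequencies are rationally independent, and of order $\ln n$ if they are consecutive harmonics. In both cases we find the whole trade-off up to absolute constants (Theorem \ref{thm3}).
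\item For a scalar output and independent frequencies, no observer in the class, whatever its order, improves on the explicit gain by more than an additive $O(n^{-1/4})$ (Theorem \ref{thm4}).
\end{enumerate}

The mechanism is that a long chain of filters that reproduce the leader's signal acts as a projection, and such a projection cannot be small in the supremum norm. The second fact is in the tradition of the Lozinski--Kharshiladze theorem \cite{cheney}. The relation between bounded powers of a single convolution operator and idempotents goes back to \cite{schreiber}, and our upper bound uses the Fourier method developed for difference schemes in \cite{thomee}. For $m=1$, the extremal problem is a constrained form of Littlewood's problem on the $L^1$ norm of exponential sums \cite{mps,konyagin}. Lower bounds for sets of high dimension are known there up to constant or logarithmic factors; see \cite{hanson,bg26}. Theorem \ref{thm4} needs a bound with vanishing additive error, which we prove.

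Section \ref{spre} collects the tools and formulates the problem. The four theorems are proved in Section \ref{smain} and illustrated in Section \ref{sex}. Section \ref{scon} states what remains open.

\section{Notation and Mathematical Preliminaries}\label{spre}

\subsection{Notation}

The imaginary unit is $\I$, the Euclidean norm of a vector or a matrix is $\|\cdot\|$, and the Kronecker product is $\otimes$. The space $\R^m$ of exchanged signals carries an arbitrary norm $|\cdot|$, with dual norm $|\cdot|_*$. The letter $c$ denotes positive constants that may change from line to line.

A trigonometric polynomial is a finite sum $f(t)=\sum_\omega f_\omega e^{\I\omega t}$ with real frequencies. We write $\M f=\lim_{\tau\to\infty}\tau^{-1}\int_0^\tau f(t)\,dt$. For a finite set $\Sigma\subset\R$, let
\[
\Lambda_\Sigma=\M\Big|\sum_{\omega\in\Sigma}e^{\I\omega t}\Big|\le\sqrt{\#\Sigma}.
\]
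Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of the additive group generated by the frequencies of $f$. Then $f(t)=\mathbf f(\beta t)$ for a trigonometric polynomial $\mathbf f$ on the torus $\mathbb T^r$. By the Kronecker--Weyl theorem, the mean of a continuous function of $f$ is the integral of the same function of $\mathbf f$. Integrals and norms $\|\cdot\|_k$ on a torus refer to the normalized Haar measure.

For a stable, strictly proper transfer matrix $T$ with impulse response $f$, let
\[
\|T\|_{\rm pk}=\max_{|u|_*\le1}\int_0^\infty|f(t)^Tu|_*\,dt .
\]
The forced response to an input $\nu$ is at most $\|T\|_{\rm pk}\sup_t|\nu(t)|$ in norm.

\subsection{Preliminaries}

We use five classical results.

\begin{Lemma}\label{cohen} (Cohen \cite{cohen}; see \cite[Sections 1.9 and 3.1]{rudin})
Let $f:\R\to\Z$ satisfy $|\sum_\omega f(\omega)\varphi_\omega|\le c\sup_t|\varphi(t)|$ for all scalar trigonometric polynomials $\varphi$. Then $f$ is a finite integer combination of indicator functions of cosets of additive subgroups of $\R$.
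\end{Lemma}

\begin{Lemma}\label{lmps} (McGehee, Pigno and Smith \cite{mps})
There is an absolute constant $c_0>0$ such that $\M|f|\ge c_0\ln k$ whenever the scalar trigonometric polynomial $f$ has $k$ terms, all with coefficients of modulus at least one.
\end{Lemma}

The statement in \cite{mps} is for integer frequencies. It extends to real frequencies because the integral of $|\mathbf f|$ over $\mathbb T^r$ is the limit of its means along $(t,lt,\dots,l^{r-1}t)$ as the integer $l$ tends to infinity.

\begin{Lemma}\label{john} (John \cite{john})
For any norm on $\R^m$, the following holds after a linear change of coordinates. We have $\|u\|\le|u|_*$ for all $u$, and there are finitely many $u_l\in\R^m$ and $\kappa_l>0$ with $\|u_l\|=|u_l|_*=1$, $\sum_l\kappa_lu_lu_l^T=I_m$ and $\sum_l\kappa_l=m$.
\end{Lemma}

\begin{Lemma}\label{heller} (Heller \cite{heller})
A matrix with $r$ rows whose minors all belong to $\{0,\pm1\}$ has at most $r^2+r+1$ distinct columns.
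\end{Lemma}

\begin{Lemma}\label{bonami} (Bonami \cite{bonami})
The $L^8$ norm of a real polynomial of degree three in independent uniform signs is at most $7^{3/2}$ times its $L^2$ norm.
\end{Lemma}

We now describe the problem. The leader is
\begin{equation}\label{leader}
\dot v_0=S_0v_0,\qquad y_0=C_0v_0,\qquad v_0\in\R^q,\quad y_0\in\R^p .
\end{equation}
It is node $0$ of a static digraph with followers $1,\dots,N$ and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. The following assumptions are in force throughout.

\begin{Assumption}\label{a1}
Every follower is reachable from node $0$, and $\sum_{j=0}^Na_{ij}=1$ for $i=1,\dots,N$.
\end{Assumption}

\begin{Assumption}\label{a2}
The pair $(C_0,S_0)$ is observable. The minimal polynomial of $S_0$ has $n$ simple roots $\I\omega$, $\omega\in\Omega\subset\R$, and no other roots.
\end{Assumption}

Each follower can normalize its own weights. Let $W=[a_{ij}]_{i,j=1}^N$ and $H=I_N-W$. By Assumption \ref{a1}, the spectral radius of $W$ is less than one, so $H^{-1}=\sum_{k\ge0}W^k$.

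Let $\alpha_0\in\R^n$ collect the coefficients of the minimal polynomial. Let $S(\alpha)$ be the companion matrix with ones on the superdiagonal and last row $-(\alpha^{(n)},\dots,\alpha^{(1)})$, where $\alpha^{(k)}$ is the coefficient of $s^{n-k}$. With an additive noise $\nu_i$ on the received outputs, the observer of \cite{ch20} reads
\begin{equation}\label{ch}
\begin{aligned}
\dot\alpha_i&=\mu_\alpha\sum_{j=0}^Na_{ij}(\alpha_j-\alpha_i),\\
\dot\zeta_i&=(S(\alpha_i)\otimes I_p)\zeta_i+\mu_\zeta\mathcal F_i\Big(\sum_{j=0}^Na_{ij}(y_j-y_i)+\nu_i\Big),\qquad y_i=\mathcal C_0\zeta_i,
\end{aligned}
\end{equation}
where $\mathcal C_0=(1,0,\dots,0)\otimes I_p$. In \cite{ch20}, $\mathcal F_i=\mathcal P_i\mathcal C_0^T$, where $\mathcal P_i>0$ solves the filter Riccati equation of the pair $(\mathcal C_0,S(\alpha_i)\otimes I_p)$ with identity weights.

To compare \eqref{ch} with other observers, let the leader transmit $\eta_0=Ev_0\in\R^m$, where $(E,S_0)$ is observable, and consider
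\begin{equation}\label{gen}
\dot x_i=A_ix_i+B_i\Big(\sum_{j=0}^Na_{ij}(\eta_j-\eta_i)+\nu_i\Big),\qquad \eta_i=E_ix_i\in\R^m .
\end{equation}
State exchange is the case $E=I_q$, and output exchange is the case $E=C_0$. The observer \eqref{ch} has the form \eqref{gen} when $\alpha_i(0)=\alpha_0$ for all $i$. Constant parameters are assumed to be transmitted without noise and are not counted in $m$.

\begin{Definition}\label{def}
A \emph{design} assigns to every graph a system \eqref{gen} with the following properties.
\begin{description}
\item[(i)] The network of followers is internally exponentially stable, and $\eta_i-\eta_0\to0$ in the absence of noise.
\item[(ii)] The norms $\|A_i\|,\|B_i\|,\|E_i\|$ have a bound that is independent of $i$ and of the graph.
\end{description}
The matrices and their finite dimensions may depend on $i$, on the graph and on the leader's model. The \emph{noise factor} of the design is the least $\Gamma$ such that
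\begin{equation}\label{factor}
\limsup_{t\to\infty}|\eta_i(t)-\eta_0(t)|\le\Gamma\sum_{j=1}^N[H^{-1}]_{ij}\sup_{t\ge0}|\nu_j(t)|
\end{equation}
for all graphs, followers, initial states and bounded continuous noises. It is infinite if there is no such $\Gamma$. We denote by $\Gamma^*(E)$ the infimum of the noise factor over all designs, for a given norm. We denote by $\Gamma_m$ the infimum of $\Gamma^*(E)$ over all admissible $E\in\R^{m\times q}$ and all norms on $\R^m$.
\end{Definition}

\begin{Remark}\label{rstate}
Suppose that all followers are identical, with transfer matrix $T$ from $\sum_ja_{ij}\eta_j+\nu_i$ to $\eta_i$, that (i) holds, and that $\sup_k\|T^k\|_{\rm pk}<\infty$. The transfer matrix from the noises to the errors is then $\sum_{k\ge0}W^k\otimes T^{k+1}$. Since $W$ is nonnegative,
\begin{equation}\label{power}
\Gamma\le\sup_{k\ge1}\|T^k\|_{\rm pk}.
\end{equation}
For the state based observer of \cite{sh12}, $(A_i,B_i,E_i)=(S_0,\mu I_q,I_q)$. The impulse response of $T^k$ is $g_k(t)e^{S_0t}$, where
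\[
g_k(t)=\mu^kt^{k-1}e^{-\mu t}/(k-1)!
\]
is a probability density on $[0,\infty)$. Hence $\Gamma\le1$ in any norm preserved by $e^{S_0t}$. We will see that every design has $\Gamma\ge1$.
\end{Remark}

\section{Main Results}\label{smain}

\subsection{The optimal noise factor}

A \emph{projection family} is a map $P:\R\to\mathbb C^{m\times m}$ with finite support such that $P(\omega)^2=P(\omega)$ and $P(-\omega)=\overline{P(\omega)}$. It \emph{covers} $E$ if $P(\omega)Ev=Ev$ whenever $S_0v=\I\omega v$. Its support then contains $\Omega$. Define
\[
K_P(t)=\sum_\omega P(\omega)e^{\I\omega t}\in\R^{m\times m},\qquad \Lambda(P)=\max_{|u|_*\le1}\M|K_P^Tu|_* .
\]
For $m=1$, a projection family is the indicator function of a finite symmetric set $\Sigma$, and $\Lambda(P)=\Lambda_\Sigma$.

With a projection family and a gain $\mu>0$ we associate the observer
\begin{equation}\label{obs}
\dot x_{i,\omega}=\I\omega x_{i,\omega}+\mu P(\omega)\Big(\sum_{j=0}^Na_{ij}(\eta_j-\eta_i)+\nu_i\Big),\qquad\eta_i=\sum_\omega x_{i,\omega},
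\end{equation}
where $x_{i,\omega}$ lies in the range of $P(\omega)$ and $x_{i,-\omega}=\overline{x_{i,\omega}}$. This is a real system of the form \eqref{gen}, of dimension $\sum_\omega\rank P(\omega)$. We denote its matrices by $(A,\mu B,\bar E)$. Its local transfer matrix is
\[
T_\mu=(I+\mu L)^{-1}\mu L,\qquad L(s)=\sum_\omega\frac{P(\omega)}{s-\I\omega}.
\]

\begin{Lemma}\label{lpower}
The matrix $A-\mu B\bar E$ is Hurwitz for all small $\mu>0$, and
\[
\limsup_{\mu\to0}\ \sup_{k\ge1}\|T_\mu^k\|_{\rm pk}\le\Lambda(P).
\]
\end{Lemma}

\begin{Proof}
The matrix $A$ is semisimple, and the diagonal block of $B\bar E$ on each of its eigenspaces is the identity. Hence the eigenvalues of $A-\mu B\bar E$ are $\I\omega-\mu+o(\mu)$, which proves the first claim.

If $F(\xi)$ is the Fourier transform of $f(t)$, put $\|F\|_{\mathbb A}=\int\|f(t)\|\,dt$. This norm is unchanged by translation and dilation of $\xi$, and by multiplication by $e^{\I\tau\xi}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
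\begin{equation}\label{sob}
\|F\|_{\mathbb A}\le c(\|F\|_{L^2}+\|F'\|_{L^2}).
\end{equation}
Write $T=T_\mu(\I\xi)$. In Steps 1 and 2 we show that
\begin{equation}\label{approx}
\lim_{\mu\to0}\ \sup_{k\ge1}\Big\|T^k-\sum_\omega P(\omega)\Big(1+\I\frac{\xi-\omega}{\mu}\Big)^{-k}\Big\|_{\mathbb A}=0 .
\end{equation}
The constants below do not depend on $k$ or $\mu$.

\emph{Step 1: localization.} Fix $\omega$ in the support of $P$, and let $x=\xi-\omega$ and $z=x/\mu$. The matrix $X(x)=\I xL(\I\omega+\I x)$ is analytic near $x=0$, with $X(0)=P(\omega)$. Let $\Pi(x)$ be its Riesz projection for the eigenvalues near $1$. It is analytic, commutes with $X(x)$, and satisfies $\Pi(0)=P(\omega)$. Hence there are analytic matrices $R$ and $Y$ with
\[
(X\Pi+I-\Pi)^{-1}=I+xR(x),\qquad X(I-\Pi)=xY(x).
\]
The second identity gives $T(I-\Pi)=-\I\mu(I-\I\mu Y)^{-1}Y$. This matrix and its derivative are $O(\mu)$. The first identity gives
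\[
T^k\Pi=(1+\I z)^{-k}(I+D(z))^{-k}\Pi,\qquad D(z)=\frac{\I\mu z^2R(\mu z)}{1+\I z}.
\]
For $x$ in a fixed neighborhood of zero,
\begin{equation}\label{D}
\|D(z)\|\le\frac{c\mu z^2}{\sqrt{1+z^2}},\qquad\|D'(z)\|\le\frac{c\mu|z|}{\sqrt{1+z^2}} .
\end{equation}
If $|x|\le\varrho$ and $\mu\le\varrho$, then $\|D\|\le c\varrho\min\{z^2,1\}$. We fix $\varrho<1$ so small that, in this range and for every $\omega$,
\begin{equation}\label{Dinv}
\|(I+D)^{-1}\|\le\min\{2,(1+z^2)^{1/8}\},
\end{equation}
and that the intervals $[\omega-\varrho,\omega+\varrho]$ are disjoint.

Let $\chi$ be a smooth function supported in $[-\varrho,\varrho]$ and equal to one near zero. Away from the support of $P$, both $T$ and its derivative are at most $c\mu/(1+|\xi|)$ in norm. Near the support, $T^k(I-\Pi)=(T(I-\Pi))^k$. Therefore the difference between $T^k$ and the sum over $\omega$ of the terms $\chi(x)T^k\Pi(x)$ is bounded, together with its derivative, by $ck(c\mu)^k/(1+|\xi|)$. By \eqref{sob}, its $\mathbb A$-norm tends to zero uniformly in $k$.

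\emph{Step 2: the local terms.} Let $w=\sqrt k\,z$ and $\sigma=|w|/\sqrt{1+z^2}$. By the invariances of the norm, it remains to estimate the function of $w$ given by
\[
\Phi=e^{\I kz}(1+\I z)^{-k}\Psi,\qquad\Psi=\chi(\mu z)(I+D(z))^{-k}\Pi(\mu z)-P(\omega).
\]
The scalar factor has modulus $(1+z^2)^{-k/2}$, and its derivative in $w$ has modulus $\sigma(1+z^2)^{-k/2}$. By \eqref{D}, $k\|D\|\le c\mu w^2$ and $\sqrt k\,\|D'\|\le c\mu\sigma$. Together with \eqref{Dinv}, this yields
\[
\|\Psi\|\le c(1+z^2)^{k/8}\min\{1,\mu(1+w^2)\},\qquad
\|\partial_w\Psi\|\le c\mu(1+\sigma)(1+z^2)^{k/8}.
\]
Since $(1+z^2)^k\ge\max\{1+w^2,e^{\sigma^2}\}$, we obtain
\begin{align*}
\|\Phi\|+\|\partial_w\Phi\|&\le c(1+\sigma)(1+z^2)^{-3k/8}\min\{1,\mu(1+w^2)\}\\
&\le c(1+w^2)^{-5/16}\min\{1,\mu(1+w^2)\}.
\end{align*}
The last bound does not depend on $k$, and it tends to zero in $L^2(\R)$ by dominated convergence. Now \eqref{sob} gives \eqref{approx}.

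\emph{Step 3: averaging.} The sum in \eqref{approx} has impulse response $g_k(t)K_P(t)$. For $\lambda\ne0$ and $k\ge1$, we have $|\int_0^\infty g_k(t)e^{\I\lambda t}dt|\le\mu/|\lambda|$. So $\int g_k\varphi\to\M\varphi$ as $\mu\to0$, uniformly in $k$, whenever $\varphi$ is a uniform limit of trigonometric polynomials. The functions $|K_P^Tu|_*$ with $|u|_*\le1$ form a compact set of such limits. Hence the convergence is also uniform in $u$, and the lemma follows.
\end{Proof}

For the converse, let $G:\R\to\mathbb C^{m\times m}$ be any function with $G(-\omega)=\overline{G(\omega)}$. It acts on $\R^m$-valued trigonometric polynomials by $(G\nu)(t)=\sum_\omega G(\omega)\nu_\omega e^{\I\omega t}$. Let $\|G\|_{\rm op}$ be the norm of this operator with respect to $\sup_t|\nu(t)|$. A bound $\|G\|_{\rm op}\le\Gamma$ implies $\|G(\omega)\|\le c\Gamma$ for all $\omega$, and it is preserved under pointwise limits of $G$.

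\begin{Lemma}\label{lfinite}
Suppose that $P(-\omega)=\overline{P(\omega)}$ and $P(\omega)^2=P(\omega)$ for all $\omega$, that $\|P\|_{\rm op}<\infty$, and that $P$ vanishes outside a bounded set. Then $P$ has finite support, and $\|P\|_{\rm op}=\Lambda(P)$.
\end{Lemma}

\begin{Proof}
The function $f=\tr P=\rank P$ satisfies the hypothesis of Lemma \ref{cohen}. It is therefore the sum of a finitely supported function and of finitely many functions with periods $h_1,\dots,h_k>0$. With $\Delta_hf=f(\cdot+h)-f$, the function $\Delta_{h_1}\cdots\Delta_{h_k}f$ has finite support.

Suppose that $\varphi$ has bounded support and $\Delta_h\varphi$ has finite support. Then $\varphi$ vanishes on every coset of $h\Z$ that misses the support of $\Delta_h\varphi$. Only finitely many cosets remain, and each meets the support of $\varphi$ in a finite set. So $\varphi$ has finite support. Applying this $k$ times shows that $f$, and hence $P$, has finite support.

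The identity $(P\nu)(t)=\M[K_P(\cdot)\nu(t-\cdot)]$ gives $\|P\|_{\rm op}\le\Lambda(P)$. For the reverse inequality, write $K_P(t)=\mathbf K(\beta t)$ and fix $u$ with $|u|_*\le1$. Choose a measurable function $\psi$ on the torus with $|\psi|\le1$ and $u^T\mathbf K(\theta)\psi(-\theta)=|\mathbf K(\theta)^Tu|_*$. Its Fej\'er means $\psi_l$ satisfy $|\psi_l|\le1$ and converge to $\psi$ in $L^1$. For $\nu(t)=\psi_l(\beta t)$,
\[
u^T(P\nu)(0)=\int u^T\mathbf K(\theta)\psi_l(-\theta)\,d\theta\longrightarrow\M|K_P^Tu|_* .
\]
\end{Proof}

\begin{Theorem}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, for every observable pair $(E,S_0)$ and every norm on $\R^m$,
\begin{equation}\label{formula}
\Gamma^*(E)=\inf\{\Lambda(P):\ P\text{ is a projection family that covers }E\}\ge1 .
\end{equation}
The infimum is approached by the identical, graph-independent observers \eqref{obs} with small $\mu$. The lower bound holds even for designs that are only required to work on directed paths.
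\end{Theorem}

\begin{Proof}
\emph{Upper bound.} Let $P$ cover $E$ and let $\varepsilon>0$. By Lemma \ref{lpower}, for all small $\mu$ the matrix $A-\mu B\bar E$ is Hurwitz and $\sup_k\|T_\mu^k\|_{\rm pk}\le\Lambda(P)+\varepsilon$. For $\Re s\ge0$, the powers of $T_\mu(s)$ are then bounded, so its spectral radius is at most one. Every eigenvalue $\lambda$ of $W$ has $|\lambda|<1$, and thus
\[
\det\big(sI-A+\mu(1-\lambda)B\bar E\big)=\det(sI-A+\mu B\bar E)\det(I-\lambda T_\mu(s))\ne0,\qquad\Re s\ge0 .
\]
Hence the network matrix $I_N\otimes A-\mu H\otimes B\bar E$ is Hurwitz.

Decompose $v_0=\sum_\omega v_{0,\omega}$ along the eigenspaces of $S_0$. Since $P$ covers $E$, the functions $x_{i,\omega}=Ev_{0,\omega}$ solve \eqref{obs} without noise. All noise-free solutions converge to this one. So \eqref{obs} is a design, and \eqref{power} gives $\Gamma\le\Lambda(P)+\varepsilon$. Note also that $E$ is injective on each eigenspace, so every follower recovers $v_0$ and $y_0$ as linear functions of its state.

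\emph{Lower bound.} Take a design with finite noise factor $\Gamma$ and matrices bounded by $b$. On the path $0\to1\to\dots\to N$, let
\[
T^N_k(s)=E_k(sI-A_k+B_kE_k)^{-1}B_k,\qquad G^N_{j,k}(\omega)=T^N_k(\I\omega)\cdots T^N_{j+1}(\I\omega),\quad 0\le j<k\le N .
\]
These functions have three properties.
\begin{description}
\item[(a)] $\|G^N_{j,k}\|_{\rm op}\le\Gamma$. To see this, take $v_0=0$ and let a trigonometric polynomial $\nu_{j+1}$ be the only noise. Then $\eta_k-G^N_{j,k}\nu_{j+1}\to0$. The upper limit of the norm of a trigonometric polynomial equals its supremum, and $[H^{-1}]_{k,j+1}=1$. So \eqref{factor} gives the claim.
\item[(b)] $G^N_{j,k}(\omega)Ev=Ev$ whenever $S_0v=\I\omega v$. This holds because every $\eta_k$ tracks $\eta_0$.
\item[(c)] $\|G^N_{j,k}(\omega)\|\le2^{j-k}$ for $|\omega|\ge b+3b^2$. Indeed, each factor has norm at most $b^2/(|\omega|-b-b^2)$.
\end{description}
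Fix a free ultrafilter on the positive integers. By (a), the following pointwise limits along it exist:
\[
G_{j,k}=\lim_NG^N_{j,k},\qquad Q_j=\lim_kG_{j,k},\qquad P=\lim_jQ_j .
\]
For $j<l<k$ we have $G_{j,k}=G_{l,k}G_{j,l}$. Taking limits in $k$, then in $l$, then in $j$ gives in turn
\[
Q_j=Q_lG_{j,l},\qquad Q_j=PQ_j,\qquad P=P^2 .
\]
By (a), $\|P\|_{\rm op}\le\Gamma$. By (c), $P$ has bounded support. Lemma \ref{lfinite} shows that $P$ is a projection family with $\Lambda(P)\le\Gamma$, and by (b) it covers $E$.

Finally, a family that covers $E$ fixes a nonzero signal $Ev_0(t)$. Hence $\Lambda(P)=\|P\|_{\rm op}\ge1$.
\end{Proof}

\begin{Remark}
Condition (ii) of Definition \ref{def} cannot be dropped from the lower bound on paths. Write the quotient of the minimal polynomial by a fixed monic Hurwitz polynomial of degree $n-1$ as $s+h(s)$, so that $h$ is stable and proper. The filter $T=(\mu-h(s))/(s+\mu)$ reproduces the leader's signals, and $\|T\|_{\rm pk}\le1+c/\mu$. A factor close to one is thus possible on a path if the bandwidth $\mu$ grows faster than its length.
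\end{Remark}

\subsection{An explicit gain for the adaptive observer}

The simplest family that covers $C_0$ equals $I_p$ on $\Omega$ and vanishes elsewhere. It is realized by \eqref{ch} with the gain
\begin{equation}\label{gain}
\mathcal F_i=\col\big(n,\ \tr S(\alpha_i),\ \dots,\ \tr S(\alpha_i)^{n-1}\big)\otimes I_p .
\end{equation}
The entries are the power sums of the roots of the estimated minimal polynomial. They are polynomials in $\alpha_i$, given by Newton's identities, so no Riccati equation has to be solved. At $\alpha_i=\alpha_0$, this is a passivity based gain of the type used in \cite{tuna09}, written in companion coordinates.

\begin{Theorem}\label{thm2}
Consider \eqref{ch} with the gain \eqref{gain}, under Assumptions \ref{a1} and \ref{a2}, with arbitrary initial states and any $\mu_\alpha>0$.
\begin{description}
\item[(i)] In the absence of noise, $y_i-y_0\to0$ for every $\mu_\zeta>0$.
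\item[(ii)] For every norm on $\R^p$ and every $\varepsilon>0$, there is $\mu^*>0$, independent of the graph, such that \eqref{factor} holds for $0<\mu_\zeta<\mu^*$ with $\eta_i=y_i$ and $\Gamma=\Lambda_\Omega+\varepsilon\le\sqrt n+\varepsilon$.
\end{description}
\end{Theorem}

\begin{Proof}
First let $\alpha_i\equiv\alpha_0$. The eigenvectors of $S(\alpha_0)$ are $w_\omega=\col(1,\I\omega,\dots,(\I\omega)^{n-1})$, and $\mathcal F_i=\sum_{\omega\in\Omega}w_\omega\otimes I_p$. The substitution $\zeta_i=\sum_\omega w_\omega\otimes x_{i,\omega}$ turns \eqref{ch} into \eqref{obs}, with $\mu=\mu_\zeta$ and $P=I_p$ on $\Omega$. For this family, $\Lambda(P)=\Lambda_\Omega$ in every norm. Thus (ii) follows from the upper bound in the proof of Theorem \ref{thm1}.

For (i), let $\pi_0(s)$ be the minimal polynomial. The eigenvalues of the network are the roots of $\pi_0+\mu_\zeta\lambda\pi_0'$, where $\lambda$ runs over the eigenvalues of $H$, so that $\Re\lambda>0$. Such a root is not a root of $\pi_0$, whose roots are simple. It therefore satisfies
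\[
\sum_{\omega\in\Omega}\frac1{s-\I\omega}=-\frac1{\mu_\zeta\lambda}.
\]
Comparing real parts gives $\Re s<0$.

For general initial states, $\alpha_i\to\alpha_0$ exponentially. The errors $\zeta_i-\zeta_0$, where $\zeta_0=\col(y_0,\dots,y_0^{(n-1)})$, then obey a linear system whose matrix converges to the Hurwitz matrix just considered. Its input is bounded, because $\zeta_0$ and the noises are. So the errors are bounded, and all the terms caused by $\alpha_i-\alpha_0$ tend to zero. These terms do not affect the upper limit in \eqref{factor}.
\end{Proof}

\subsection{Information exchange against noise}

The next lemma is an inequality of Paley type. Its one-variable step is the complex convexity inequality studied in \cite{dgt}.

\begin{Lemma}\label{paley}
Let $\Sigma\subset\R$ be finite and nonempty, and let its differences span a space of dimension $r$ over $\mathbb Q$. There are distinct $\omega_0,\dots,\omega_r\in\Sigma$ such that every $\mathbb C^m$-valued trigonometric polynomial $f$ with frequencies in $\Sigma$ satisfies
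\[
(\M\|f\|)^2\ge\|f_{\omega_0}\|^2+\frac12\sum_{l=1}^r\|f_{\omega_l}\|^2 .
\]
\end{Lemma}

\begin{Proof}
We first show that, for $x,y\in\mathbb C^m$,
\begin{equation}\label{cc}
\int_{\mathbb T}\|x+e^{\I\phi}y\|\,d\phi\ge\big(\|x\|^2+\tfrac12\|y\|^2\big)^{1/2}.
\end{equation}
Let $a=\|x\|$ and $b=\|y\|$, which we may assume positive. The left side is the mean of $(a^2+b^2+2\tau\cos\phi)^{1/2}$ at $\tau=|x^Hy|\le ab$. This mean is even and concave in $\tau$, so it is at least $\int|a+be^{\I\phi}|\,d\phi$. If $a\ge b$, Parseval's identity for $(a+be^{\I\phi})^{1/2}$ bounds the last integral below by $a+b^2/(4a)\ge(a^2+b^2/2)^{1/2}$. If $a<b$, exchanging $a$ and $b$ gives a larger bound. This proves \eqref{cc}.

Now regard $\Sigma$ as a set of integer vectors of affine dimension $r$, and $f$ as a function on the torus. We use induction on $r$, the case $r=0$ being trivial. Take a facet of the convex hull of $\Sigma$, and an integer vector $\ell$ such that $\ell\cdot\omega$ is minimized over the hull exactly on this facet. Let $\Sigma^-$ and $\Sigma^+$ be the minimizers and the maximizers in $\Sigma$, with values $d^-<d^+$. Let $f^-$ and $f^+$ be the corresponding parts of $f$.

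For fixed $\theta$, the function $e^{-\I d^-\phi}f(\theta+\phi\ell)$ is a polynomial in $e^{\I\phi}$ of degree at most $d=d^+-d^-$. Averaging it over the shifts of $\phi$ by multiples of $2\pi/d$ leaves $f^-(\theta)+e^{\I d\phi}f^+(\theta)$, and does not increase its $L^1$ norm. By \eqref{cc} and Minkowski's inequality,
\[
\int\|f\|\ge\int\Big(\|f^-\|^2+\tfrac12\|f^+\|^2\Big)^{1/2}\ge\Big(\Big(\int\|f^-\|\Big)^2+\tfrac12\Big(\int\|f^+\|\Big)^2\Big)^{1/2}.
\]
Choose any $\omega_r\in\Sigma^+$, so that $\int\|f^+\|\ge\|f_{\omega_r}\|$. Apply the induction hypothesis to $\Sigma^-$, which has affine dimension $r-1$.
\end{Proof}

\begin{Theorem}\label{thm3}
Let Assumptions \ref{a1} and \ref{a2} hold, let $q=n$, and let $r$ be the dimension of the span of $\Omega$ over $\mathbb Q$. For every $m\ge1$,
\begin{equation}\label{trade}
\max\Big\{1,\ \frac{c_0\ln n}{m},\ \sqrt{\frac{r+2}{2m}}\Big\}\le\Gamma_m\le\sqrt{\frac nm+2}.
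\end{equation}
Both nontrivial lower bounds are sharp up to absolute constants.
\begin{description}
\item[(i)] If $\Omega=\{\pm\omega_1,\dots,\pm\omega_{n/2}\}$ with rationally independent $\omega_l$, then
\[
\max\Big\{1,\frac12\sqrt{\frac{n+4}{m}}\Big\}\le\Gamma_m\le\sqrt{\frac nm+2}.
\]
\item[(ii)] If $\Omega=\{0,\pm\omega_1,\dots,\pm h\omega_1\}$ with $n=2h+1\ge3$, then
\[
\max\Big\{1,\frac{c_0\ln n}m\Big\}\le\Gamma_m\le17\Big(3+\frac{\log_2(n+1)}m\Big).
\]
\end{description}
The upper bounds need only local observers of dimension $n$.
\end{Theorem}

\begin{Proof}
\emph{Lower bounds.} Let $P$ cover $E$, and let $\Sigma\supset\Omega$ be its support. A change of coordinates in $\R^m$, applied to both $P$ and the norm, preserves $\Lambda(P)$. In the coordinates of Lemma \ref{john}, $\Lambda(P)\ge\M\|K_P^Tu_l\|$ for every $l$. Since $\tr K_P=\sum_l\kappa_lu_l^TK_Pu_l$, Lemma \ref{lmps} gives
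\[
m\Lambda(P)\ge\M|\tr K_P|=\M\Big|\sum_{\omega\in\Sigma}\rank P(\omega)\,e^{\I\omega t}\Big|\ge c_0\ln n .
\]

The set $\Sigma$ is symmetric, so its differences span a space of dimension at least $r$. Apply Lemma \ref{paley} to each $K_P^Tu_l$; the selected frequencies do not depend on $l$. For $\omega\in\Sigma$, the sum $\sum_l\kappa_l\|P(\omega)^Tu_l\|^2$ is the squared Frobenius norm of a nonzero projection, which is at least one. Summing with the weights $\kappa_l$ gives $m\Lambda(P)^2\ge1+r/2$. The lower bound in \eqref{trade} now follows from Theorem \ref{thm1}.

\emph{Upper bounds.} Choose eigenvectors $v_\omega$ of $S_0$ with $v_{-\omega}=\overline{v_\omega}$. Given even functions $\gamma,\delta:\Omega\to\R^m$ with $\delta^T\gamma=1$, define
\[
Ev_\omega=\gamma(\omega),\qquad P(\omega)=\gamma(\omega)\delta(\omega)^T,\qquad\omega\in\Omega,
\]
and let $P$ vanish elsewhere. Then $E$ is real, $(E,S_0)$ is observable, $P$ covers $E$, and \eqref{obs} has dimension $n$. In the maximum norm on $\R^m$,
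\begin{equation}\label{rows}
\Lambda(P)=\max_i\sum_{j=1}^m\M\Big|\sum_{\omega\in\Omega}\gamma_i(\omega)\delta_j(\omega)e^{\I\omega t}\Big| .
\end{equation}

For \eqref{trade}, split $\Omega$ into $m$ symmetric, possibly empty groups of at most $2\lceil n/(2m)\rceil\le n/m+2$ elements. On the $j$th group, let $\gamma=\delta$ be the $j$th unit vector. Then \eqref{rows} is at most $\sqrt{n/m+2}$. Part (i) is the case $r=n/2$.

For (ii), rescale time so that $\omega_1=1$. We divide the spectrum dyadically according to the distance from its ends. Let $J=\lfloor\log_2(h+1)\rfloor$, $\xi_{-1}=h+1$, and $\xi_l=h+1-2^l$ for $0\le l\le J$. For $0\le l\le J$, let $\phi_l$ be the even, piecewise linear function that equals one at $\xi_l$, vanishes at the other nodes and beyond $\xi_{-1}$, and is constant on $[-\xi_J,\xi_J]$. Then $\sum_l\phi_l=1$ on $\Omega$, and $\phi_l\phi_{l'}=0$ if $|l-l'|\ge2$.

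As a sequence on $\Z$, $\phi_l$ has at most $3\cdot2^l$ nonzero terms, all in $[0,1]$. Its increments are at most $2^{1-l}$, and its total variation is at most $4$. Let $\hat\phi_l(t)=\sum_k\phi_l(k)e^{\I kt}$. The Cauchy--Schwarz inequality with the weight $1+4^l|1-e^{\I t}|^2$ gives
\[
\|\hat\phi_l\|_1^2\le\frac{3\cdot2^l+4^l\cdot2^{3-l}}{\sqrt{1+4^{l+1}}}\le\frac{11}2 .
\]

Split $\{0,\dots,J\}$ into $m$ possibly empty intervals $I_j$ of at most $\lceil(J+1)/m\rceil$ elements. Let $I_j^+$ consist of the indices within distance one of $I_j$, and put
\[
\delta_j=\sum_{l\in I_j}\phi_l,\qquad\gamma_j=\sum_{l\in I_j^+}\phi_l .
\]
On $\Omega$, $\gamma_j=1$ wherever $\delta_j\ne0$, so $\delta^T\gamma=1$. Products of sequences correspond to convolutions on $\mathbb T$. Hence the $i$th sum in \eqref{rows} is at most
\[
\sum_{l\in I_i^+}\ \sum_{|l'-l|\le1}\|\hat\phi_l\|_1\|\hat\phi_{l'}\|_1\le\frac{33}2\Big(\Big\lceil\frac{J+1}m\Big\rceil+2\Big).
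\]
Since $J+1\le\log_2(n+1)$, part (ii) follows.
\end{Proof}

\subsection{Asymptotic optimality of the minimal polynomial}

For a scalar output, Theorem \ref{thm1} says that $\Gamma^*(C_0)$ is the infimum of $\Lambda_\Sigma$ over finite symmetric sets $\Sigma\supset\Omega$. Thus the only way to improve on Theorem \ref{thm2} is to give the followers modes that the leader does not have. This can help a great deal, as Section \ref{sex} shows. For independent frequencies, it gains at most a vanishing amount.

\begin{Theorem}\label{thm4}
Let Assumptions \ref{a1} and \ref{a2} hold, let $p=1$, and let $\Omega=\{\pm\omega_1,\dots,\pm\omega_r\}$ with rationally independent $\omega_l$, so that $n=2r$. Then, with absolute constants,
\[
\Lambda_\Omega-cn^{-1/4}\le\Gamma^*(C_0)=\Gamma_1\le\Lambda_\Omega,\qquad\Lambda_\Omega=\sqrt{2n/\pi}+O(n^{-1/2}).
\]
\end{Theorem}

\begin{Proof}
For $m=1$, the right side of \eqref{formula} depends neither on $E$ nor on the norm. So $\Gamma^*(C_0)=\Gamma_1\le\Lambda_\Omega$.

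Let $Z(\theta)=2\sum_{l=1}^r\cos\theta_l$ on $\mathbb T^r$. With $J_0$ the Bessel function,
\[
\Lambda_\Omega=\|Z\|_1=\frac2\pi\int_0^\infty\frac{1-J_0(2t)^r}{t^2}\,dt .
\]
On a small fixed interval $[0,t_0]$, we have $|J_0(2t)^r-e^{-rt^2}|\le crt^4e^{-rt^2/2}$. Moreover, $\sup_{t\ge t_0}|J_0(2t)|<1$. Replacing $J_0(2t)^r$ by $e^{-rt^2}$ therefore changes the integral by $O(r^{-1/2})$, and gives the value $\sqrt{4r/\pi}$.

It remains to prove $\Lambda_\Sigma\ge\|Z\|_1-cr^{-1/4}$ for every finite symmetric $\Sigma\supset\Omega$. We may assume $r\ge10$.

\emph{Step 1: reduction to a unimodular set.} Intersecting $\Sigma$ with an additive subgroup does not increase $\Lambda_\Sigma$. Indeed, on the torus this amounts to averaging the exponential sum over the annihilator of the subgroup.

Let $V$ be the rational span of $\Omega$. Choose $\beta_1,\dots,\beta_r\in\Sigma\cap V$ whose determinant in the basis $\omega_1,\dots,\omega_r$ has the largest modulus. Let $\Sigma'\subset\Z^r$ be the intersection of $\Sigma$ with the group generated by the $\beta_l$, written in the basis $\beta$. It is symmetric and contains the unit vectors. By maximality, any $r$ of its vectors have determinant $0$ or $\pm1$. Since the unit vectors are present, all minors of the matrix with columns $\Sigma'$ belong to $\{0,\pm1\}$. In particular, $\Sigma'\subset\{0,\pm1\}^r$, and Lemma \ref{heller} gives $\#\Sigma'\le(r+1)^2$.

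Let $f(\theta)=\sum_{a\in\Sigma'}e^{\I a\cdot\theta}$. Then $\|f\|_1\le\Lambda_\Sigma$ and $\|f\|_2\le r+1$. We may assume $\|f\|_1\le\sqrt{2r}$, since otherwise $\|f\|_1>\|Z\|_1$.

\emph{Step 2: there are few vectors of weight three.} The weight of a vector is its number of nonzero entries. Let $f_3$ be the part of $f$ of weight three, and let $k_3$ be its number of terms. Fix $\theta$ and multiply each $e^{\I\theta_l}$ by an independent uniform sign. Then $f_3$ becomes a real cubic polynomial in the signs. At most eight vectors share a support, so the squares of its coefficients sum to at most $8k_3$. Lemma \ref{bonami} and integration in $\theta$ give $\|f_3\|_8\le c\sqrt{k_3}$. By H\"older's inequality,
\[
k_3=\int ff_3\le\|f\|_1^{3/4}\|f\|_2^{1/4}\|f_3\|_8\le c\,r^{5/8}\sqrt{k_3}.
\]
Hence $k_3\le cr^{5/4}$.

\emph{Step 3: a test function.} Let $g=\operatorname{sgn}Z$, and consider its Fourier coefficient $\hat g(a)$ at a vector $a\in\{0,\pm1\}^r$ of weight $w$. Shifting every $\theta_l$ by $\pi$ reverses the sign of $g$, so $\hat g(a)=0$ for even $w$. Also, $g$ is invariant under permutations and sign changes of the $\theta_l$. So $\hat g(a)$ depends only on $w$, and Parseval's identity gives
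\[
|\hat g(a)|\le\Big(2^w\binom rw\Big)^{-1/2}.
\]
This is at most $cr^{-3/2}$ for $w=3$. It is at most $cr^{-5/2}$ for $w\ge5$, since $\binom rw\ge\binom r5$ if $w\le r-5$, and $2^w\ge2^{r-5}$ otherwise. The part of $f$ of weight one is $Z$. Therefore
\[
\|f\|_1\ge\int fg\ge\|Z\|_1-ck_3r^{-3/2}-c(r+1)^2r^{-5/2}\ge\|Z\|_1-cr^{-1/4}.
\]
\end{Proof}

\section{Examples}\label{sex}

\emph{A single sinusoid.} Let $p=1$ and let the minimal polynomial be $s^2+1$. At $\alpha_i=\alpha_0$, write the Riccati gain of \cite{ch20} as $\col(a,b)$. The diagonal entries of the Riccati equation are $2b-a^2+1=0$ and $1-2b-b^2=0$. Thus $b=\sqrt2-1$ and $a^2=2\sqrt2-1$. The local transfer function satisfies
\[
T(s)=\frac{\mu_\zeta(as+b)}{s^2+1+\mu_\zeta(as+b)},\qquad
\big|T\big(\I\sqrt{1+\mu_\zeta b}\big)\big|^2=1+\frac{b^2}{a^2(1+\mu_\zeta b)}>1 .
\]
On a directed path all eigenvalues of $H$ equal one, so any $\mu_\zeta>1$ meets the gain condition of \cite{ch20} for every $N$. Yet a sinusoidal noise at the first follower reaches the last one with a gain that is exponential in $N$. The noise factor is infinite for every fixed $\mu_\zeta$.

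The gain \eqref{gain} converges to $\col(2,0)$, and its noise factor tends to $\M|2\cos t|=4/\pi$ as $\mu_\zeta\to0$. This value is exactly optimal. Given a symmetric $\Sigma\supset\{\pm1\}$, intersect it with $h\Z$, where $h$ is the largest integer in $\Sigma$. The remaining sum is $2\cos ht$ or $1+2\cos ht$. Testing against $\operatorname{sgn}\cos ht$ gives $\Lambda_\Sigma\ge4/\pi$.

\emph{The example of \cite{ch20}.} Here $p=3$ and $\Omega=\{0,\pm1,\pm2\}$. The gain \eqref{gain} converges to $\col(5,0,-10,0,34)\otimes I_3$. The dimension is still $20$, and $8$ numbers are still exchanged. Theorem \ref{thm2} applies on every rooted digraph, with $\Lambda_\Omega=\M|1+2\cos t+2\cos2t|\approx1.642$.

\emph{Extra modes can help.} Let $\Omega=U\cup(-U)$, where $U\subset\{1,\dots,h\}$ has distinct pairwise sums and size of order $\sqrt h$, that is, $U$ is a dense Sidon set. The exponential sum $f$ over $\Omega$ has $\|f\|_2=\sqrt n$ and $\|f\|_4\le c\sqrt n$. So $\Lambda_\Omega\ge\|f\|_2^3/\|f\|_4^2\ge c\sqrt n$. On the other hand, $\Sigma=\{-h,\dots,h\}$ gives the Dirichlet kernel, and $\Lambda_\Sigma=O(\ln n)$. The conclusion of Theorem \ref{thm4} therefore fails without a hypothesis on the frequencies.

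Table \ref{tab} summarizes the trade-off.

\begin{table}[ht]
\centering
\caption{Optimal noise factor for a leader with $n$ simple imaginary eigenvalues.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
exchanged signal & scalars & independent frequencies & consecutive harmonics\\ \hline
state & $n$ & $1$ & $1$\\
best linear function of the state & $m$ & $\Theta(1+\sqrt{n/m})$ & $\Theta(1+(\ln n)/m)$\\
scalar output & $1$ & $\sqrt{2n/\pi}+O(n^{-1/4})$ & $\Theta(\ln n)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{scon}

For neutrally stable leaders and uniformly bounded linear time-invariant observers, exchanging fewer signals increases the peak effect of link noise by a factor that we have characterized exactly. Additional states, heterogeneity and knowledge of the graph do not remove this cost. For a scalar output with independent frequencies, the observer structure of \cite{ch20} is asymptotically optimal once its gain is replaced by \eqref{gain}.

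The optimum is approached at low gain, and hence with slow convergence. We have not determined the best factor at a prescribed convergence rate, or for time-varying or essentially nonlinear observers.

\end{document}
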